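# Sharp Thresholds for Camera Location Recovery under Random Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Location recovery asks for $n$ points given the directions between some pairs of them. Two convex programs, ShapeFit and least unsquared deviations (LUD), show phase transitions in simulations with random outliers, but neither transition has been located. We determine both, with their leading constants, in the standard model: the locations are Gaussian, each pair is observed with probability $p$, and each observation is correct with probability $q$. ShapeFit becomes exact at $np=\Psi_d(q)\log^2 n$, where $\Psi_d$ is explicit and grows like $q^{-4}$ as $q\to0$. It therefore succeeds on very sparse graphs, and also when almost every direction is wrong. LUD fails once the outlier fraction exceeds an explicit multiple of $1/\sqrt{\log n}$. Both results follow from a theorem that reduces global optimality to one scalar test at each distant camera. We also give a polynomial-time algorithm that is exact whenever $npq^2\ge\log^{12}n$.

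## 1 Introduction

Location recovery is a robust estimation problem on a graph and a central step in structure from motion [12]. There are unknown camera locations $t_1,\dots,t_n\in\mathbb R^d$. For each edge $ij\in E$ we observe a unit vector $v_{ij}=-v_{ji}$, which is supposed to point from $t_j$ to $t_i$. Write $x_{ij}=x_i-x_j$, and let $P_y$ be the orthogonal projection onto $y^\perp$. ShapeFit [4] is the program

$$\min_x\ R(x):=\sum_{ij\in E}\|P_{v_{ij}}x_{ij}\|\quad\text{s.t.}\quad L(x):=\sum_{ij\in E}\langle v_{ij},x_{ij}\rangle=1,\quad\sum_i x_i=0,\tag{1}$$

and LUD [11] is the program

$$\min_x\ F(x):=\sum_{ij\in E}\min_{\alpha\ge1}\|x_{ij}-\alpha v_{ij}\|\quad\text{s.t.}\quad\sum_i x_i=0.\tag{2}$$

### 1.1 The Threshold Problem

We use the uniform outlier model of [11]. The dimension $d\ge2$ is fixed, and the $t_i$ are independent $N(0,I_d)$ vectors. Independently, each pair is observed with probability $p$. With probability $q$ an observed pair is an *inlier*, and then $v_{ij}=t_{ij}/\|t_{ij}\|$. Otherwise it is an *outlier*, and $v_{ij}$ is an independent uniform unit vector. Both $p$ and $q$ may depend on $n$.

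**Definition 1.** A program is *exact* if it has a minimizer and every minimizer has the form $x_i=st_i+b$ with $s>0$ and $b\in\mathbb R^d$.

For which $(n,p,q)$ are (1) and (2) exact? Özyeşil and Singer [11] observed a transition for LUD numerically. Later simulations showed that ShapeFit tolerates more outliers [12]. Lerman, Shi and Zhang [9] remarked on the lack of a careful explanation for the differences between the two programs and offered a heuristic one. To our knowledge, not even the order of either threshold has been established.

### 1.2 The Significance and Difficulty of the Threshold Problem

Existing guarantees for these programs treat outliers as adversarial. They require an outlier fraction tending to zero and degrees polynomial in $n$. No adversarial guarantee can go beyond an outlier fraction of $1/2$, because half of the edges of a camera could then support a false location. The regime in which most observations are wrong needs an argument that uses cancellation.

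There are two obstacles. First, the gradients of the outlier terms do not have mean zero: on average they pull the cameras together. Whether this pull cancels depends on how the program fixes the scale. Second, earlier proofs propagate information through triangles, whereas at polylogarithmic degree almost no edge lies in a triangle.

### 1.3 Our Results

The theorems hold for every fixed $d\ge2$. For $d=3$ they read as follows.

1. For $q$ bounded away from $1$, ShapeFit has a sharp threshold at
$$np=\left[\frac{4(1-q)}{3\pi q^2}+\frac{\pi(1-q)^2(1+2q)}{24q^4}\right]\log^2 n.\tag{3}$$
If $np\gg\log^2n$, the critical inlier fraction is asymptotic to $(\pi\log^2n/(24np))^{1/4}$, which tends to zero.
2. For $q$ bounded away from $0$ and $np\gg\log^{3/2}n$, LUD has a sharp threshold at $1-q=4\sqrt\pi/\big((4+\pi)\sqrt{\log n}\big)$. In particular, it fails at every fixed outlier rate in $(0,1)$, even on the complete graph.
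3. A polynomial-time algorithm is exact when $npq^2\ge\log^{12}n$. This improves the dependence on $q$ from $q^{-4}$ to $q^{-2}$.

## 2 Related Works on Location Recovery

### 2.1 Worst-Case Guarantees for the Convex Programs

In $\mathbb R^3$, Hand, Lee and Voroninski [4] prove that ShapeFit is exact when $p\gtrsim n^{-1/5}\log^{3/5}n$ and a fraction $O(p^4/\log^3n)$ of the edges at each camera is corrupted. Lerman, Shi and Zhang [9] prove that LUD is exact when $p\gtrsim n^{-1/3}\log^{1/3}n$ and this fraction is $O(p^{4/3}/\log^{9/2}n)$. These theorems allow adversarial outliers, which ours do not. From [9] we take the device of first optimizing the scale of the true configuration and then separating long from short inlier edges.

### 2.2 Methods Based on Triangles

AAB [13] and Cycle-Sync [10] detect outliers through inconsistent triangles. TriDE [3] permits a clean fraction of order $\sqrt{\log n/n}$ for constant $p$, using point correspondences as additional input. A typical edge closes a triangle with two inliers only if $np^2q^2\gtrsim1$. Up to logarithms, our third result improves this requirement by a factor of $p$.

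### 2.3 Optimality at a Nonsmooth Point

To test whether a data point minimizes a sum of distances, one deletes the vanishing term and compares the gradient of the rest with the subdifferential of the deleted term. See Kuhn [6], Vardi and Zhang [14], and the subgradient formulation of Lai et al. [7]. We use this test at a configuration where many coupled terms vanish together. Thresholds governed by a single vertex are familiar from community detection [1]. For rotations, Wang and Singer [15] analyzed an unsquared relaxation under uniform outliers.

## 3 Thresholds for Exact Recovery

Logarithms are natural, and "w.h.p." means with probability tending to one. The positive constants $c,C$ depend only on $d$ and on parameters declared fixed. Put

$$D=np,\qquad\Delta=npq,\qquad\Lambda=\sqrt{\log n},$$
$$\ell_{ij}=\|t_{ij}\|,\quad u_{ij}=\frac{t_{ij}}{\ell_{ij}},\quad P_{ij}=P_{u_{ij}},\quad\rho_i=\|t_i\|,\quad e_i=\frac{t_i}{\rho_i},\quad w_i=\frac1{1+\rho_i}.$$

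For a unit vector $e$, a standard Gaussian $Y\in\mathbb R^d$ and a uniform unit vector $v$, let

$$\chi=\mathbb E\|P_eY\|,\qquad m=\mathbb E\|P_ve\|.\tag{4}$$

When $d=3$, $\chi=\sqrt{\pi/2}$ and $m=\pi/4$. Let $\mathcal T=\{(st_i+b)_i:s\in\mathbb R,\ b\in\mathbb R^d\}$. Let $\Gamma$ be the set of inlier edges with $\ell_{ij}\ge1$, and define

$$\mathcal E(x)=\sum_{ij\in\Gamma}\|P_{ij}x_{ij}\|,\qquad N_i(h)=\sum_{j:\,ij\in\Gamma}\|P_{ij}h\|.\tag{5}$$

Adding an element of $\mathcal T$ to $x$ does not change $\mathcal E(x)$. The quantity $N_i(h)$ is the cost on $\Gamma$ of moving camera $i$ alone by $h$.

The argument has five steps:

1. Show that $\mathcal E$ controls the distance to $\mathcal T$.
2. Reduce global optimality to tests at single cameras.
3. Evaluate these tests for ShapeFit.
4. Evaluate them for LUD.
5. Use the first step to recover the locations below the ShapeFit threshold.

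### 3.1 Rigidity of the Inlier Graph

We begin with a quantitative form of parallel rigidity that needs no triangles in the graph.

**Lemma 2.** Suppose $\Delta/\log n\to\infty$. There is $\kappa=\kappa(d)>0$ such that the following holds with probability $1-O(1/n)$. For every $x$ there is $r$ with $x-r\in\mathcal T$ and

$$\mathcal E(x)\ge\kappa\Delta\sum_iw_i\|r_i\|.\tag{6}$$

Moreover, $N_i(h)\ge\kappa\Delta w_i\|h\|$ for all $i$ and $h$.

Supplementary B.1 contains the proof. The weight $w_i$ appears because a distant camera sees most of the others in nearly the same direction, so it is cheap to move radially.

### 3.2 Reduction to Single Cameras

For distant cameras we need the exact constant in this cost.

**Lemma 3.** Fix $\beta,\gamma>0$. If $\Delta/\log n\to\infty$, then w.h.p. every $i$ with $\rho_i\ge\beta\Lambda$ satisfies

$$N_i(\alpha t_i+z)\ge(1-\gamma)\Delta\max\{\chi|\alpha|,\|z\|\}\qquad\text{for all }\alpha\in\mathbb R,\ z\perp t_i.\tag{7}$$

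With no assumption on $\Delta$, w.h.p. every such $i$ satisfies

$$\frac1n\sum_{j\ne i}\|P_{ij}t_i\|\le\chi+\gamma.\tag{8}$$

See Supplementary B.2. Call $f=(f_1,\dots,f_n)$ *balanced* if

$$\sum_if_i=0\quad\text{and}\quad\sum_i\langle f_i,t_i\rangle=0.\tag{9}$$

In our applications, $f$ is the gradient that remains at the true configuration after the vanishing inlier terms are deleted.

**Theorem 4 (Reduction Theorem).** Suppose $\Delta/\Lambda^3\to\infty$, and fix $\theta\in(0,1)$ and $K>0$. There are constants $a,\beta>0$ such that w.h.p. the following holds for all balanced $f$. If

- (i) $\|f_i\|\le K\Delta/\Lambda+a\Delta w_i$ for every $i$, and
- (ii) $|\langle f_i,t_i\rangle|\le(1-\theta)\chi\Delta$ whenever $\rho_i\ge\beta\Lambda$,

then

$$\mathcal E(x)+\sum_i\langle f_i,x_i\rangle>0\qquad\text{for every }x\notin\mathcal T.\tag{10}$$

We prove this in Supplementary B.3. Since $K$ is arbitrary, only the constant in (ii) affects the thresholds, and (8) shows that this constant is the right one.

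### 3.3 The Threshold of ShapeFit

Define

$$\lambda=\frac{(1-q)m}{q},\qquad\sigma^2=(1-q)\frac{d-1+\lambda^2}{d}+q\lambda^2,\qquad\Psi_d(q)=\frac{\sigma^2}{\chi^2q^2}.\tag{11}$$

For $d=3$, $\Psi_d(q)$ is the bracket in (3).

**Theorem 5 (ShapeFit Threshold).** Fix $\delta\in(0,1)$ and let $0<q\le1-\delta$.

- (a) If $np\ge(1+\delta)\Psi_d(q)\log^2n$, then w.h.p. ShapeFit is exact.
- (b) If $np\le(1-\delta)\Psi_d(q)\log^2n$, then w.h.p. ShapeFit is not exact.

The proof occupies Supplementary B.4. The Lagrange multiplier of the constraint $L(x)=1$ is close to $\lambda$, and it cancels the mean pull of the outliers at every camera at once. The remaining radial fluctuation has size $\sigma\sqrt D$. In test (ii) it is multiplied by the radius $\rho_i$. A product of two variables with Gaussian tails has an exponential tail, which accounts for $\log^2n$.

### 3.4 The Threshold of LUD

Write $\varepsilon=1-q$ and

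$$\varepsilon_*=\frac{\sqrt2\,\chi}{(1+m)\sqrt{\log n}}.\tag{12}$$

**Theorem 6 (LUD Threshold).** Fix $\delta\in(0,1)$. Suppose $q\ge\delta$ and $np/\log^{3/2}n\to\infty$.

- (a) If $\varepsilon\le(1-\delta)\varepsilon_*$, then w.h.p. LUD is exact.
- (b) If $\varepsilon\ge(1+\delta)\varepsilon_*$, then w.h.p. LUD is not exact.

See Supplementary B.5. In LUD, the inward pull of the outliers is opposed by short inlier edges. The farthest camera has almost none of these, so the pull on it is not cancelled. This is what separates the two programs.

### 3.5 Recovery below the ShapeFit Threshold

The multiplier $\lambda$ has order $1/q$, so it amplifies the noise in the constraint of (1). Algorithm 1 in Supplementary A.2 avoids this loss. It repeatedly corrects a rough estimate using a statistic that is odd in $v_{ij}$, and hence has mean zero on outliers. The rough estimate is a geometric quantile in the sense of Chaudhuri [2]. Each round uses fresh observations, as is common in matrix completion [5].

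**Theorem 7.** Suppose $npq^2\ge\log^{12}n$. Given the observations and $\Delta$, Algorithm 1 uses polynomially many arithmetic operations and w.h.p. returns $(st_i+b)_i$ for some $s>0$ and $b\in\mathbb R^d$.

Supplementary B.6 contains the proof. The exponent $12$ has not been optimized.

## 4 Conclusions and Future Works

Under uniform outliers, the thresholds of ShapeFit and LUD are both set by radial moves of single distant cameras. ShapeFit tolerates an outlier fraction tending to one, while the fraction tolerated by LUD tends to zero. These statements are asymptotic. Their error terms decay slowly, so the formulas need not be accurate for small $n$.

Three questions remain. 1. We do not show that Theorem 7 is optimal: the necessary condition we prove for all estimators is only $npq\gtrsim\log n$. 2. Theorem 5 excludes $q\to1$, and Theorem 6 excludes $q\to0$. 3. Noisy inliers call for a stability version of the thresholds.

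# Supplementary Material

## A Additional Content

### A.1 Standard Estimates

For nonzero vectors $y,y'$,

$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y'\|},\qquad\|P_y-P_{y'}\|\le\frac{4\|y-y'\|}{\|y'\|}.\tag{13}$$

Together with $P_{ij}t_{ij}=0$, this gives

$$\|u_{ij}-e_i\|\le2\rho_j/\rho_i,\qquad\|P_{ij}-P_{e_i}\|\le4\rho_j/\rho_i,\qquad P_{ij}t_i=P_{ij}t_j.\tag{14}$$

Let $Z$ be a sum of independent centered real variables, each bounded by $M$ in absolute value, with $\operatorname{Var}Z\le V$. Bernstein's inequality states that

$$\Pr(|Z|\ge y)\le2\exp\Big(-\frac{y^2}{2V+2My/3}\Big).\tag{15}$$

In particular, with probability $1-O(n^{-3})$,

$$|Z|\le C(\Lambda\sqrt V+\Lambda^2M).\tag{16}$$

We apply (16) to vectors coordinatewise, and to $O(n\log n)$ sums at once by a union bound. It shows that a count with mean $\mu$ is at most $2\mu+C\Lambda^2$.

Kolmogorov's converse inequality [8, Lemma 8.1] states that if $\operatorname{Var}Z=V$, $y/\sqrt V\to\infty$ and $My/V\to0$, then

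$$\Pr(Z\ge y)\ge\exp\big(-(1+o(1))y^2/(2V)\big).\tag{17}$$

W.h.p. $\max_i\rho_i=(\sqrt2+o(1))\Lambda$, so every $w_i\ge1/(2\Lambda)$. By the law of large numbers for U-statistics, $\sum_{i<j}\ell_{ij}^k$ has order $n^2$ for $k=1,2,4$. Given $t$, the variable $L(t)$ has mean $pq\sum_{i<j}\ell_{ij}$ and variance at most $p\sum_{i<j}\ell_{ij}^2$. If $\Delta\to\infty$, Chebyshev's inequality therefore gives the first of the following bounds w.h.p., and the second follows in the same way:

$$L(t)\ge cn\Delta,\qquad\sum_{ij\in E}\ell_{ij}^2\le CnD.\tag{18}$$

Finally, $\Pr(\rho_j\ge\beta\Lambda)\le n^{-c}$ for fixed $\beta>0$ and large $n$. If $\Delta/\Lambda^3\to\infty$, then (16) gives w.h.p.

$$\max_i\#\{j:ij\text{ is an inlier},\ \rho_j\ge\beta\Lambda\}=o(\Delta/\Lambda).\tag{19}$$

### A.2 Solving Algorithm

Write $\|x\|_\infty=\max_i\|x_i\|$ and $W(y)=\mathbb E\|y-Y\|$ with $Y\sim N(0,I_d)$. We use the convention $P_0=I$.

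**Algorithm 1.**

1. Set $T=\lceil5\log n\rceil$, $B=T+2$ and $\eta_k=2^{1-k}\Lambda^{-13/2}$. Give every pair, observed or not, an independent uniform label in $\{0,\dots,T+1\}$. Let $G_k$ be the set of pairs with label $k$, and let $E_k=E\cap G_k$.
2. Put $y_i=\frac B\Delta\sum_{j:\,ij\in E_0}v_{ij}$. Let $x_i$ minimize $W(y)-\langle y_i,y\rangle$ over $\|y\|\le2\Lambda$.
3. For $k=1,\dots,T$, define
$$z_i=\frac B\Delta\sum_{j:\,ij\in E_k}\operatorname{sign}\langle v_{ij},x_{ij}\rangle\;\mathbf 1\{\|P_{v_{ij}}x_{ij}\|\le2\eta_k\}\;P_{v_{ij}}x_{ij},$$
$$(\hat{\mathcal L}h)_i=\frac Bn\sum_{j:\,ij\in G_k}P_{x_{ij}}h_{ij}.$$
Choose $h$ minimizing $\|\hat{\mathcal L}h-z\|_\infty$ subject to $\|h\|_\infty\le\eta_k$, and replace $x$ by $x-h$.
4. Keep the edges of $E_{T+1}$ with $\|x_{ij}\|\ge1/4$ and $\|P_{v_{ij}}x_{ij}\|\le2\eta_{T+1}$. Return the solution $\hat x$ of the linear system consisting of $P_{v_{ij}}\hat x_{ij}=0$ for all kept edges, $\sum_{\text{kept}}\langle v_{ij},\hat x_{ij}\rangle=1$ and $\sum_i\hat x_i=0$.

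Since $W$ is radial, Step 2 is a one-dimensional convex problem. Each round of Step 3 is a second-order cone program. The proof tolerates an error $\eta_1/2$ in each point of Step 2 and an error $\eta_1\eta_k$ in the objective of Step 3, so inverse-polynomial accuracy suffices.

## B Proofs

### B.1 Proof of Lemma 2

Let $o_1,\dots,o_4$ be the points $(\pm2,\pm2,0,\dots,0)$. Consider the balls of radius $\zeta\le1/2$ around them, where $\zeta=\zeta(d)$ is chosen below. Let $A_k$ be the set of cameras in the $k$-th ball. By (16), the following hold with probability $1-O(1/n)$ for some $\nu=\nu(d,\zeta)>0$:

- $|A_k|\ge\nu n$ for every $k$;
- every camera outside $A_k$ has between $pq|A_k|/2$ and $2pq|A_k|$ inlier neighbors in $A_k$;
- every inlier degree is at most $2\Delta$.

**Step 1: three points control a displacement.** Any three centers form a triangle with smallest height $2\sqrt2$. By projecting onto their plane, we see that every line is at distance at least $\sqrt2$ from one of them. Hence, if $y_1,y_2,y_3$ lie in three different balls, every line is at distance at least $1/2$ from some $y_k$. Also

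$$\|P_{y-y_k}h\|=\|h\|\,\frac{\operatorname{dist}(y_k,\,y+\mathbb Rh)}{\|y-y_k\|}.$$

Thus, for all $h$ and all $y\notin\{y_1,y_2,y_3\}$,

$$\sum_{k=1}^3\|P_{y-y_k}h\|\ge\frac{\|h\|}{8(1+\|y\|)}.\tag{20}$$

Each $t_i$ is at distance at least $1$ from three of the balls. Grouping its neighbors in those balls into disjoint triples gives, with $A=\bigcup_kA_k$,

$$\sum_{j\in A:\,ij\in\Gamma}\|P_{ij}h\|\ge c\Delta w_i\|h\|.\tag{21}$$

This proves the last assertion of the lemma.

**Step 2: comparison with complete bipartite graphs.** Fix $k\ne l$ and $S\subset A_k\cup A_l$. Let $\alpha$ and $\alpha'$ be the fractions of $A_k$ and $A_l$ that lie in $S$. Passing to the complement if necessary, assume $\alpha+\alpha'\le1$. The number of pairs in $A_k\times A_l$ separated by $S$ is

$$|A_k||A_l|(\alpha+\alpha'-2\alpha\alpha')\ge|A_k||A_l|\frac{\alpha+\alpha'}2\ge\frac{\nu n|S|}2.$$

By Chernoff's bound, the number of inliers among them is below half its mean with probability at most $e^{-\nu\Delta|S|/16}$. The sum of these bounds over nonempty $S$ is $O(1/n)$. Outside these events, integration over level sets gives, for all real numbers $(y_i)$,

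$$\sum_{\substack{i\in A_k,\,j\in A_l\\ ij\text{ inlier}}}\|y_i-y_j\|\ge\frac{pq}2\sum_{i\in A_k,\,j\in A_l}\|y_i-y_j\|.\tag{22}$$

Averaging over one-dimensional projections extends (22) to vectors. All edges on its left side belong to $\Gamma$.

**Step 3: control inside the balls.** Let $\bar r_k$ and $\bar t_k$ denote averages over $A_k$. Since $\langle\bar t_2-\bar t_1,o_2-o_1\rangle>0$, we can choose $r\in x+\mathcal T$ with

$$\bar r_1=0,\qquad\langle\bar r_2,o_2-o_1\rangle=0.$$

Put $Q_{kl}=P_{o_k-o_l}$ and

$$J_{kl}=\operatorname*{avg}_{i\in A_k,\,j\in A_l}\|Q_{kl}r_{ij}\|,\qquad U=\sum_k\operatorname*{avg}_{i\in A_k}\|r_i\|.$$

Jensen's inequality gives $\|Q_{kl}(\bar r_k-\bar r_l)\|\le\operatorname{avg}_{i\in A_k}\|Q_{kl}(r_i-\bar r_l)\|\le J_{kl}$. Hence $\operatorname{avg}_{i\in A_k}\|Q_{kl}(r_i-\bar r_k)\|\le2J_{kl}$.

For each $k$, the projections $Q_{kl}$ with $l\ne k$ have no common nonzero null vector. Moreover, if all $Q_{kl}(\bar r_k-\bar r_l)$ vanish, our normalization forces $\bar r_2=0$. Each of $\bar r_3,\bar r_4$ is then parallel to two independent directions, so it vanishes too. Equivalence of norms in finite dimension now gives

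$$U\le C_0\sum_{k<l}J_{kl},$$

where $C_0$ depends on $d$ but not on $\zeta$.

By (13), $\|P_{ij}-Q_{kl}\|\le2\zeta$ on $A_k\times A_l$. Apply (22) to $y_i=Q_{kl}r_i$ and use the degree bounds to obtain

$$J_{kl}\le\frac{2\mathcal E(x)}{\nu^2n\Delta}+8\zeta U.$$

With $\zeta=\min\{1/2,1/(96C_0)\}$, we conclude that $U\le C\mathcal E(x)/(n\Delta)$.

**Step 4: all cameras.** Apply (21) with $h=r_i$, use $\|P_{ij}r_i\|\le\|P_{ij}r_{ij}\|+\|r_j\|$, and sum over $i$:

$$c\Delta\sum_iw_i\|r_i\|\le2\mathcal E(x)+2\Delta\sum_{j\in A}\|r_j\|\le2\mathcal E(x)+2n\Delta U\le C\mathcal E(x).\qquad\square$$

### B.2 Proof of Lemma 3

By homogeneity, assume $\max\{\chi|\alpha|,\|z\|\}=1$. For a unit vector $e\perp z$, the symmetry of $Y$ gives

$$\mathbb E\|z+\alpha P_eY\|=\tfrac12\mathbb E\big(\|z+\alpha P_eY\|+\|z-\alpha P_eY\|\big)\ge\max\{\chi|\alpha|,\|z\|\}=1.$$

Fix $\rho_0$ so large that restricting the expectation to $\|Y\|\le\rho_0$ loses at most $\gamma/3$ for all such $(e,\alpha,z)$. Consider

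$$\frac1\Delta\sum_{j:\,ij\text{ inlier}}\|z+\alpha P_et_j\|\,\mathbf 1\{\rho_j\le\rho_0\}.$$

For each fixed $(e,\alpha,z)$, (16) shows that this equals the restricted expectation up to $o(1)$, for all $i$. Since inlier degrees are at most $2\Delta$, the expression is Lipschitz in $(e,\alpha,z)$ with a constant independent of $n$. A fixed finite net of this compact parameter set shows that it is at least $1-2\gamma/3$ everywhere.

If $\rho_i\ge\beta\Lambda$ and $\rho_j\le\rho_0$, then $\ell_{ij}\ge1$ for large $n$, and (14) gives uniformly

$$\|P_{ij}(\alpha t_i+z)\|=\|P_{ij}(\alpha t_j+z)\|=\|z+\alpha P_{e_i}t_j\|+o(1).$$

This proves (7).

For (8), use $\|P_{ij}t_i\|\le\|P_{e_i}t_j\|+4\rho_j^2/\rho_i$. In probability, $\frac1n\sum_j\rho_j^2\to d$, and $\frac1n\sum_j\|P_et_j\|\to\chi$ uniformly in $e$, again by a finite net. $\square$

### B.3 Proof of Theorem 4

Set $a=\theta\kappa/8$, $\beta=a/(2K)$ and $H=\{i:\rho_i\ge\beta\Lambda\}$. For $i\notin H$ and large $n$, we have $w_i\ge1/(2\beta\Lambda)$. Condition (i) then gives $\|f_i\|\le2a\Delta w_i$.

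For $i\in H$, condition (i) gives $\|f_i\|=o(\Delta)$. Write $h=\alpha t_i+z$ with $z\perp t_i$. By (ii), and by (7) with $\gamma=\theta/4$,

$$|\langle f_i,h\rangle|\le(1-\theta)\chi\Delta|\alpha|+o(\Delta)\|z\|\le(1-\theta/2)N_i(h).$$

Given $x$, take $r$ from Lemma 2 and consider $\sum_{i\in H}N_i(r_i)$. An edge of $\Gamma$ with $i\in H$ and $j\notin H$ contributes at most $\|P_{ij}r_{ij}\|+\|r_j\|$. An edge with both ends in $H$ contributes at most $\|r_i\|+\|r_j\|$. By (19), each camera $j$ has at most $a\Delta w_j$ inlier neighbors in $H$. Hence

$$\sum_{i\in H}N_i(r_i)\le\mathcal E(x)+a\Delta\sum_jw_j\|r_j\|.$$

Since $f$ is balanced, these bounds and (6) give

$$\Big|\sum_i\langle f_i,x_i\rangle\Big|=\Big|\sum_i\langle f_i,r_i\rangle\Big|\le\Big(1-\frac\theta2\Big)\mathcal E(x)+3a\Delta\sum_iw_i\|r_i\|\le\Big(1-\frac\theta8\Big)\mathcal E(x).$$

Finally, (6) shows that $\mathcal E(x)>0$ for $x\notin\mathcal T$. $\square$

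### B.4 Proof of Theorem 5

Since $q\le1-\delta$, (11) gives $c/q\le\sigma\le1/q$. Put

$$S=\frac{\chi\Delta}{\sigma\sqrt D},\qquad\text{so that}\qquad S^2=\frac{np}{\Psi_d(q)}.$$

In part (a), $\Delta\ge c\log^2n$. In part (b), by passing to subsequences, we may assume that either $\Delta<\frac12\log n$ for all $n$ or $\Delta\ge\frac12\log n$ for all $n$.

In the first case, the inlier graph has an isolated vertex $i$ w.h.p. Given that graph, the observations and the other locations, $t_i$ is still Gaussian. Exactness can hold for at most one value of $t_i$, so it has conditional probability zero. This argument applies to any estimator. From now on, assume $\Delta\ge\frac12\log n$.

**Step 1: the remaining gradient.** For an outlier, put $g_{ij}=P_{v_{ij}}u_{ij}/\|P_{v_{ij}}u_{ij}\|$. Almost surely this is the gradient of $y\mapsto\|P_{v_{ij}}y\|$ at $t_{ij}$. Put $g_{ij}=0$ for all other pairs, and $v_{ij}=0$ for unobserved pairs. By (18), $L(t)>0$ w.h.p. Define

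$$\hat\lambda=\frac{R(t)}{L(t)},\qquad f_i=\sum_j(g_{ij}-\hat\lambda v_{ij}),\qquad\xi_{ij}=g_{ij}-\lambda v_{ij},\qquad f_i^0=\sum_j\xi_{ij}.$$

Antisymmetry gives $\sum_if_i=0$ and $\sum_i\langle f_i,t_i\rangle=R(t)-\hat\lambda L(t)=0$. Thus $f$ is balanced.

Let $\vartheta$ be the angle between $u_{ij}$ and an outlier $v_{ij}$. Then $\langle g_{ij},u_{ij}\rangle=\sin\vartheta$. By invariance under the orthogonal maps fixing $u_{ij}$, an outlier has $\mathbb E[g_{ij}\mid t]=mu_{ij}$. Also $\mathbb E\cos^2\vartheta=1/d$ and $\mathbb E\sin\vartheta\cos\vartheta=0$. The definitions (11) therefore give

$$\mathbb E[\xi_{ij}\mid t]=0,\qquad\mathbb E[\langle\xi_{ij},u_{ij}\rangle^2\mid t]=p\sigma^2,\qquad\|\xi_{ij}\|\le q^{-1}\mathbf 1\{ij\in E\}.\tag{23}$$

Given $t$, the variable $R(t)-\lambda L(t)=\sum_{i<j}\langle\xi_{ij},t_{ij}\rangle$ is centered and has variance at most $CnD\sigma^2$. By Chebyshev's inequality and (18), w.h.p.

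$$|\hat\lambda-\lambda|\le\frac{\Lambda^{1/2}\sigma\sqrt D}{\sqrt n\,\Delta}.$$

By (16), $\|\sum_jv_{ij}\|\le\Delta+C\Lambda\sqrt D$ for all $i$. Since $D\le n$ and $\Delta\ge\Lambda^2/2$, it follows that

$$\max_i\|f_i-f_i^0\|=o(\sigma\sqrt D).\tag{24}$$

**Step 2: part (a).** Here $S\ge\sqrt{1+\delta}\,\Lambda^2$, so $\sigma\sqrt D\le\chi\Delta/\Lambda^2$. By (16), (23) and (24),

$$\|f_i\|\le C\Lambda\sigma\sqrt D\le K\Delta/\Lambda$$

for a constant $K$. This is condition (i) of Theorem 4.

Choose $\theta\in(0,1/3)$ such that $\omega=1-3\theta$ satisfies $\omega^2\sqrt{1+\delta}>1$. Let $\beta$ be given by Theorem 4. Condition on $t_i$ alone, and suppose $\rho_i\ge\beta\Lambda$. The variables $\langle\xi_{ij},e_i\rangle$, $j\ne i$, are independent and centered. By (14) and (23), each has variance at most

$$p\sigma^2+\frac{4p\,\mathbb E\rho_j}{q^2\rho_i}=(1+o(1))p\sigma^2.$$

Apply (15) with $y=(1-2\theta)\chi\Delta/\rho_i$, $M=1/q$ and $V=(1+o(1))D\sigma^2$. Here $My/V=O(1/\Lambda)$. For large $n$,

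$$\Pr\big(|\langle f_i^0,t_i\rangle|>(1-2\theta)\chi\Delta\mid t_i\big)\le2e^{-\omega^2S^2/(2\rho_i^2)}\le2e^{-\omega^2S+\omega^2\rho_i^2/2},$$

where the second step uses $S^2/\rho_i^2+\rho_i^2\ge2S$. Now $\mathbb Ee^{\omega^2\rho_i^2/2}=(1-\omega^2)^{-d/2}$ and $e^{-\omega^2S}=o(1/n)$, so a union bound covers all $i$. By (24), $|\langle f_i-f_i^0,t_i\rangle|=o(\Delta)$. This proves condition (ii).

For an outlier, $\|P_{v_{ij}}y\|\ge\langle g_{ij},y\rangle$ for every $y$. Theorem 4 therefore gives

$$R(x)-\hat\lambda L(x)\ge\mathcal E(x)+\sum_i\langle f_i,x_i\rangle>0\qquad(x\notin\mathcal T).$$

The only feasible point in $\mathcal T$ is the centered copy of $t/L(t)$, and its value is $\hat\lambda$. It is the unique minimizer.

**Step 3: part (b).** Here $S\le\sqrt{1-\delta}\,\Lambda^2$. If ShapeFit is exact, its value is $\hat\lambda$. By homogeneity and translation invariance, $R-\hat\lambda L$ then has a local minimum at $t$. Taking the one-sided derivative as $t_i$ moves in the direction $-e_i$ gives

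$$\langle f_i,e_i\rangle\le\sum_{j:\,ij\text{ inlier}}\|P_{ij}e_i\|\qquad\text{for every }i.\tag{25}$$

Put $X_{ij}=\langle\xi_{ij},e_i\rangle-\mathbf 1\{ij\text{ inlier}\}\|P_{ij}e_i\|$. By (24), it suffices to find $i$ with $\sum_jX_{ij}\ge\sigma\sqrt D$.

For $d\ge2$, $\Pr(\rho_i\ge\Lambda)\ge n^{-1/2}$. So w.h.p. there is a set $I$ of $\lfloor\sqrt n/2\rfloor$ cameras with $\rho_i\ge\Lambda$. Condition on locations for which such a set exists, (8) holds with $\gamma=o(1)$, and $\sum_j\rho_j^2\le Cn$. For $i\in I$,

$$\sum_j\mathbb EX_{ij}\ge-(1+o(1))\frac{\chi\Delta}\Lambda=-(1+o(1))\frac S\Lambda\,\sigma\sqrt D.\tag{26}$$

The sums $Z_i=\sum_{j\notin I}(X_{ij}-\mathbb EX_{ij})$, $i\in I$, are independent, and their summands are bounded by $C\sigma$. By (14),

$$|X_{ij}-\langle\xi_{ij},u_{ij}\rangle|\le C\sigma(\rho_j/\Lambda)\mathbf 1\{ij\in E\}.$$

These differences have total second moment $O(\sigma^2D/\Lambda^2)$. Thus (23) gives $\operatorname{Var}Z_i=(1+o(1))\sigma^2D$, uniformly in $i\in I$.

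Fix $\tau>1$ with $\tau^2(1-\delta)<1$, and put $y=\tau S/\Lambda+\Lambda^{1/2}$. Then $y\to\infty$. Also $y/\sqrt D\to0$, because $S\le C\sqrt D$ and $D\ge\Lambda^2/2$. By (17),

$$\Pr(Z_i\ge y\sigma\sqrt D)\ge n^{-\tau^2(1-\delta)/2-o(1)}.$$

This bound multiplied by $|I|$ tends to infinity. So w.h.p. the event occurs for some $i\in I$; take the first such $i$.

This choice is independent of the pairs inside $I$. For the chosen $i$, the sum $\sum_{j\in I\setminus\{i\}}(X_{ij}-\mathbb EX_{ij})$ has variance at most $Cp|I|\sigma^2=o(\sigma^2D)$. Combining this with (26), w.h.p.

$$\sum_jX_{ij}\ge(\Lambda^{1/2}-o(1))\,\sigma\sqrt D.$$

Thus (25) fails. $\square$

### B.5 Proof of Theorem 6

Let $\phi_{ij}(y)$ be the distance from $y$ to the ray $\{\alpha v_{ij}:\alpha\ge1\}$. It is convex and $1$-Lipschitz. Off the ray, its gradient is the normalization of $P_{v_{ij}}y$ if $\langle y,v_{ij}\rangle\ge1$, and the normalization of $y-v_{ij}$ otherwise. Since $F$ is translation invariant, we ignore the centering constraint.

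**Step 1: the pull of the outliers.** For an outlier, let $\vartheta_{ij}$ be the angle between $u_{ij}$ and $v_{ij}$, and put $k_{ij}=\sin\min\{\vartheta_{ij},\pi/2\}$. Then $\mathbb Ek_{ij}=(1+m)/2$. For $s>0$,

$$|\langle\nabla\phi_{ij}(st_{ij}),u_{ij}\rangle-k_{ij}|\le\frac2{s\ell_{ij}}.$$

Indeed, the two numbers are equal if $s\ell_{ij}\cos\vartheta_{ij}\ge1$. Otherwise both lie in $[1-2/(s\ell_{ij}),1]$, by (13) and the bound $k_{ij}\ge1-\max\{\cos\vartheta_{ij},0\}$.

Fix $\beta,s_0>0$. If $\rho_i\ge\beta\Lambda$, $\rho_j\le\Lambda^{1/2}$ and $s\ge s_0$, then (14) gives $\langle\nabla\phi_{ij}(st_{ij}),e_i\rangle=k_{ij}+o(1)$ uniformly. The event $\rho_j>\Lambda^{1/2}$ has probability $o(1)$.

At each camera, apply (16) to $\sum_jk_{ij}$, to the number of outliers, and to the number of outliers with $\rho_j>\Lambda^{1/2}$. Each deviation is $O(\Lambda\sqrt{\varepsilon D}+\Lambda^2)=o(\varepsilon D+D/\Lambda)$. Hence w.h.p., uniformly over $\rho_i\ge\beta\Lambda$ and $s\ge s_0$,

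$$\sum_{j:\,ij\text{ outlier}}\langle\nabla\phi_{ij}(st_{ij}),e_i\rangle=\frac{1+m}2\,\varepsilon D+o(\varepsilon D+D/\Lambda).\tag{27}$$

**Step 2: part (a).** Now $\Delta=(1-o(1))D$. W.h.p. every camera has at most $K\Delta/\Lambda$ outlier edges, for a constant $K$. Take $a,\beta$ from Theorem 4 with $\theta=\delta/2$, and put $a'=\min\{a,\delta\chi/4\}$.

For $\eta<1$, the decay of the Gaussian density gives $\Pr(\ell_{ij}\le\eta\mid t_i)\le C\eta w_i$. Also $\Delta w_i/\Lambda^2\to\infty$ uniformly. By (16), we can fix $\eta<1$ so that w.h.p. every camera $i$ has at most $a'\Delta w_i$ inlier edges of length at most $\eta$.

An inlier contributes $\max\{1-s\ell_{ij},0\}$ to $F(st)$. On $(-\infty,1/\eta)$, every slope of $s\mapsto F(st)$ is therefore at most

$$-\sum_{\text{inliers},\ \ell_{ij}\le\eta}\ell_{ij}+\sum_{\text{outliers}}\ell_{ij}.$$

W.h.p. the first sum is at least $cnD$, as in (18). The second has expectation $O(\varepsilon nD)=o(nD)$. So these slopes are negative w.h.p. As $s\to\infty$, $F(st)$ tends to infinity if there is an outlier, and is eventually zero otherwise. Thus it has a minimizer $s_*$, and all its minimizers are at least $1/\eta>1$.

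Choose $g_{ij}\in\partial\phi_{ij}(s_*t_{ij})$ with $\sum_{ij\in E}\langle g_{ij},t_{ij}\rangle=0$, and put $g_{ji}=-g_{ij}$. An inlier with $s_*\ell_{ij}>1$ has $\langle g_{ij},t_{ij}\rangle=0$, so we may replace its subgradient by $0$. This applies to every edge of $\Gamma$.

The vector $f_i=\sum_jg_{ij}$ is balanced. Only outliers and inliers of length at most $\eta$ contribute to it, so condition (i) holds. For $\rho_i\ge\beta\Lambda$, (27) and (12) give

$$|\langle f_i,t_i\rangle|\le\sqrt2\,\Lambda\,\frac{1+m}2\,\varepsilon D+o(D)+a'\Delta\le\Big(1-\frac{3\delta}4+o(1)\Big)\chi\Delta.$$

This proves condition (ii).

On $\Gamma$ we have $\phi_{ij}(x_{ij})\ge\|P_{ij}x_{ij}\|$ and $\phi_{ij}(s_*t_{ij})=0$. Using the subgradient inequality on all other edges, Theorem 4 yields

$$F(x)-F(s_*t)\ge\mathcal E(x)+\sum_i\langle f_i,x_i\rangle>0\qquad(x\notin\mathcal T).$$

So the minimum is attained, and every minimizer lies in $\mathcal T$ and has positive scale.

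**Step 3: part (b).** Suppose $st$ minimizes $F$ for some $s>0$. Every $g\in\partial\phi_{ij}(y)$ satisfies $\|g+v_{ij}\|\le2\|y\|$. This follows from (13) when $\|y\|<1$ and is immediate otherwise. Optimality in $s$ then gives

$$0\le-L(t)+2s\sum_{ij\in E}\ell_{ij}^2.$$

By (18) and $q\ge\delta$, we have $s\ge s_0$ for a constant $s_0>0$.

Let $i$ be the farthest camera, so $\rho_i=(\sqrt2+o(1))\Lambda$. An inlier edge with $s\ell_{ij}\le1$ has $\rho_j\ge\Lambda$, and by (19) there are $o(D/\Lambda)$ such edges at $i$. The one-sided derivative of $F$ as camera $i$ moves in the direction $-e_i$ is therefore at most

$$-\sum_{j:\,ij\text{ outlier}}\langle\nabla\phi_{ij}(st_{ij}),e_i\rangle+\sum_{j:\,ij\text{ inlier}}\|P_{ij}e_i\|+o(D/\Lambda).$$

By (8), and by (16) conditionally on $t$, the second sum is at most

$$(\chi+o(1))\frac D{\sqrt2\,\Lambda}=(1+o(1))\frac{1+m}2\,\varepsilon_*D.$$

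Since $\varepsilon\ge(1+\delta)\varepsilon_*$, (27) makes the derivative negative. This contradicts optimality. $\square$

### B.6 Proof of Theorem 7

We have $B\le C\Lambda^2$ and $\Delta\ge q^2D\ge\Lambda^{24}$. For $1\le k\le T$, define

$$(\mathcal L_kx)_i=\frac Bn\sum_{j:\,ij\in G_k}P_{ij}x_{ij}.$$

This operator vanishes on $\mathcal T$. Each $G_k$ is a random graph with edge probability $1/B$, independent of $t$. So w.h.p. all these graphs have degrees at most $2n/B$ and satisfy Lemma 2 with $n/B$ in place of $\Delta$. Since $\sup_y\mathbb E\|y-Y\|^{-1}<\infty$ for $d\ge2$, (16) also gives

$$\frac Bn\sum_{j:\,ij\in G_k}\min\{1,\eta_1/\ell_{ij}\}\le C\eta_1\qquad\text{for all }i,k.\tag{28}$$

**Step 1: an inverse bound.** Given $x$, take $r$ from Lemma 2 for $G_k$, and put $\mu=\frac1n\sum_i\|r_i\|$. By (6) and the Cauchy–Schwarz inequality,

$$\frac{c\mu^2}{\Lambda^2}\le\frac B{n^2}\sum_{ij\in G_k}\|P_{ij}r_{ij}\|^2=\frac1n\sum_i\langle r_i,(\mathcal L_kr)_i\rangle\le\mu\|\mathcal L_kx\|_\infty.$$

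The last assertion of Lemma 2 and the Cauchy–Schwarz inequality give $M_i:=\frac Bn\sum_{j:\,ij\in G_k}P_{ij}\succeq c\Lambda^{-2}I$. Also $\|M_ir_i\|\le\|\mathcal L_kx\|_\infty+B\mu$. Hence

$$\min_{t'\in\mathcal T}\|x-t'\|_\infty\le C\Lambda^6\|\mathcal L_kx\|_\infty.\tag{29}$$

**Step 2: the initial estimate.** We have $\mathbb E[y_i\mid t_i]=(1-1/n)\nabla W(t_i)$. Apply (16) with $M=O(B/\Delta)$ and $V=O(B/(q^2D))$ to get $\|y_i-\nabla W(t_i)\|\le C\Lambda^{-10}$.

For nonzero $y,y'$ at angle $\vartheta$,

$$\Big\langle\frac y{\|y\|}-\frac{y'}{\|y'\|},\,y-y'\Big\rangle=(\|y\|+\|y'\|)(1-\cos\vartheta)\ge\frac{\|P_{y'}(y-y')\|^2}{2\|y\|}.$$

Take $y=x_i-Y$ and $y'=t_i-Y$. Restrict the expectation over $Y$ to three of the balls from B.1 and use (20). Together with the optimality of $x_i$ and $\rho_i\le2\Lambda$, this gives

$$c\Lambda^{-3}\|x_i-t_i\|^2\le\langle\nabla W(x_i)-\nabla W(t_i),x_i-t_i\rangle\le\langle y_i-\nabla W(t_i),x_i-t_i\rangle.$$

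So $\|x-t\|_\infty\le C\Lambda^{-7}\le\eta_1/2$.

**Step 3: each round halves the error.** We show by induction that, before round $k$, there is $t'=st+b$ with

$$\|x-t'\|_\infty\le\eta_k,\qquad|s-1|\le5\sum_{l<k}\eta_l\le\frac12.$$

Condition on the locations, the labels and the earlier batches. This fixes $x$ and leaves the observations on $G_k$ independent, with their original distribution.

An outlier contributes mean zero to $z_i$, because its summand is odd in $v_{ij}$. Every inlier passes the truncation, since $\|P_{ij}x_{ij}\|\le2\eta_k$, and its sign is positive if $\ell_{ij}>4\eta_k$. By (28), $\|\mathbb Ez-\mathcal L_kx\|_\infty\le C\eta_1\eta_k$. By (16), $\|z-\mathbb Ez\|_\infty\le C\Lambda^{-10}\eta_k$ with probability $1-O(n^{-2})$.

By (13), $\|P_{x_{ij}}-P_{ij}\|\le16\min\{1,\eta_1/\ell_{ij}\}$. Using (28) again, we obtain

$$\|z-\mathcal L_kx\|_\infty\le C\eta_1\eta_k,\qquad\|(\hat{\mathcal L}-\mathcal L_k)h\|_\infty\le C\eta_1\eta_k\quad\text{whenever }\|h\|_\infty\le\eta_k.$$

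The vector $x-t'$ is feasible in round $k$, and $\mathcal L_k(x-t')=\mathcal L_kx$. Thus the optimal value is at most $C\eta_1\eta_k$, and the chosen $h$ satisfies $\|\mathcal L_k(x-h)\|_\infty\le C\eta_1\eta_k$. By (29), some $t''\in\mathcal T$ satisfies

$$\|x-h-t''\|_\infty\le C\Lambda^{-1/2}\eta_k\le\eta_{k+1}.$$

Moreover, $\|t''-t'\|_\infty\le5\eta_k/2$. Considering a pair with $\ell_{ij}\ge1$ shows that the scale changes by at most $5\eta_k$. This completes the induction.

**Step 4: exactness.** At the end, $\eta_{T+1}\le n^{-3}$. Every inlier of $E_{T+1}$ with $\ell_{ij}\ge1$ is kept. The last batch was not used to compute $x$, so each of its outliers is kept with probability at most $Cn^{-3}$. W.h.p. no outlier is kept.

Apply Lemma 2 with $\Delta/B$ in place of $\Delta$. It shows that the equations $P_{v_{ij}}\hat x_{ij}=0$ on the kept edges have solution space exactly $\mathcal T$. The two normalizations select a unique element of $\mathcal T$, and its scale is positive. $\square$
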